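\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}

\title{Policy Gradient Feedback Is Exponentially Weaker than Value Feedback for Approachability under Adversarial Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether policy gradients can steer the average reward of a Markov decision process into an approachable target set when an adversary disturbs the rewards and the transitions. In our model the learner plays one stationary policy per cycle and then receives an evaluation of it. We construct fast-mixing games with $d$ states and two actions for the learner in which an adversary who sees the policy keeps the learner at a constant distance from the target for $e^{\Omega(d)}$ cycles. This holds for every randomized learner whose feedback is the exact gain, stationary distribution, advantage function and transition kernel, and hence for gradient methods of every order. Even an i.i.d.\ disturbance forces superpolynomially many cycles, if the feedback is first-order with inverse-polynomial precision and the mixing time is polynomial. What this feedback omits is the relative value function, which gradient methods subtract as a baseline. When it is supplied, a single actor approaches every approachable closed convex set at rate $O(n^{-1/5})$, under a Doeblin condition. The constant is polynomial on finite state spaces. On Borel state spaces it does not depend on the size of the space, provided that the kernel is also reported and the stationary densities are bounded.
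\end{abstract}

\section{Introduction}

A controller with several objectives can specify them as a target set for its average reward vector. Blackwell's theorem \citep{blackwell1956} reduces the task of reaching a convex target to scalar problems, one for each direction, and \citet{shimkin1993} and \citet{mannor2004} carried this reduction over to stochastic games and to learning. \citet{misra2025} proposed to solve the scalar problems by one policy gradient learner on a continuous state space. Their bound on the distance to the target contains the worst-case suboptimality $\Delta_n$ of the actor, and they leave open whether this term vanishes. There is good reason to expect that it does. Gradient methods are globally efficient when the disturbance is fixed \citep{agarwal2021} and when it changes only the rewards \citep{evendar2009}. They are also efficient when the disturbance is the worst one for the current policy \citep{wang2023} or is produced by a faster gradient learner \citep{daskalakis2020}. An arbitrary disturbance gives the current policy at least as much reward as the worst one, so it might seem harmless. The negative results that we know of do not decide the matter. Some concern one algorithm, such as softmax policy gradient \citep{li2023} or the double oracle method \citep{zhang2024}. Others concern harder benchmarks, namely the best policy in hindsight \citep{tian2021,liu2022} or the value of a non-rectangular robust problem \citep{wiesemann2013}. Approachability needs only the minimax value, which can be secured in finite episodic games from polynomially many sampled trajectories \citep{tian2021,appel2025,liu2026}. We show that gradient information does not allow this, and we identify the information that is missing.

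\emph{Contributions}: All results are for the cycle model of Section~\ref{sec:model}, under a Doeblin condition. Firstly, against a disturbance that sees the policy, every learner that relies on the optimization landscapes of past cycles needs exponentially many cycles, although each landscape is well conditioned (Theorem~\ref{thm:adaptive}). Stochastic policy gradient with small square-summable steps fails forever on three states (Proposition~\ref{prop:sgd}). Secondly, the obstruction persists for i.i.d.\ disturbances. It is unconditional for first-order feedback of inverse-polynomial precision (Theorem~\ref{thm:iid}), and it is computational for exact landscapes (Proposition~\ref{prop:np}). Lastly, a polynomial rate is restored by the relative value function (Theorem~\ref{thm:upper}). On a finite state space, our algorithm uses this function only to select the one state at which it takes a gradient step.

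\section{Problem formulation}\label{sec:model}

\emph{Notation}: $\norm{\cdot}$ is the Euclidean norm, $D(a,T)$ is the distance from $a$ to $T$, $\Pi_T$ is the projection onto $T$, and $[m]:=\{1,\dots,m\}$. For a measure $\mu$ and a kernel $P$ we write $\mu(f)$ and $Pf$ for the integrals of $f$.

A game has a Borel state space $X$, finite action sets $U^1$ and $U^2$, a kernel $P(\cdot\mid x,u,u^2)$, a bounded Borel reward $R(x,u,u^2)\in\mathbb R^k$, and a non-empty closed convex target $T\subset\mathbb R^k$. Player~1 is the learner and Player~2 is the disturbance. The target is \emph{approachable} if some strategy of Player~1, which may use full knowledge of the game, drives the distance from the time-averaged reward to $T$ to zero almost surely against every strategy of Player~2.

\begin{assumption}[Doeblin condition]\label{ass:doeblin}
There are $\rho\in(0,1]$ and a probability measure $\mu$ such that $\tilde P:=P-\rho\mu$ is a nonnegative kernel.
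\end{assumption}

This implies the drift assumption of \citet{misra2025}, with the whole space as return set and a constant Lyapunov function. A stationary policy $\nu$ of Player~2 turns the game into a Markov decision process (MDP) with reward $r(x,u)$ and a kernel that we again call $P$. For a stationary policy $\pi$ of Player~1, let $r^\pi$ and $\tilde P^\pi$ be the averages over $u\sim\pi(\cdot\mid x)$. Define
\begin{equation}\label{eq:objects}
h:=\sum_{t\ge0}(\tilde P^\pi)^tr^\pi,\qquad g:=\rho\mu(h),\qquad \omega:=\rho\mu\sum_{t\ge0}(\tilde P^\pi)^t,\qquad A:=r-g+Ph-h .
\end{equation}
Then $\omega$ is the stationary distribution and $g=\omega(r^\pi)$ is the long-run average reward, or gain. The \emph{relative value function} $h$ satisfies $g+h=r^\pi+P^\pi h$. The \emph{advantage function} satisfies $A=r+\tilde Ph-h$ and $\sum_u\pi(u\mid x)A(x,u)=0$.

Learning proceeds in cycles. In cycle $n$, Player~1 chooses a stationary policy $\pi_n$ and Player~2 chooses a stationary policy $\nu_n$. We idealize a cycle as being long enough for its average reward to equal the gain $g_n$ of this pair. Performance is measured by $D(\bar g_n,T)$, where $\bar g_n:=\frac1n\sum_{i\le n}g_i$ and $\bar g_0:=0$. An \emph{adaptive} disturbance may depend on the past and on $\pi_n$. An \emph{i.i.d.}\ disturbance draws each $\nu_n$ from one distribution, independently of the past and of $\pi_n$.

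\begin{definition}[Learners]\label{def:learner}
The \emph{report} of cycle $n$ is $(g_n,\omega_n,A_n,P_n)$, computed for $\pi_n$ in the MDP induced by $\nu_n$. A \emph{landscape learner} is any measurable, possibly randomized rule that knows $X$, $U^1$ and $T$ and chooses $\pi_n$ from the earlier reports. A \emph{first-order learner} receives only $(g_n,\omega_n,A_n)$.
\end{definition}

There is no restriction on memory or computation. The definition does exclude the raw rewards $r_n(x,u)$ and the function $h_n$.

\section{What can a policy gradient see?}\label{sec:shaping}

Let $\pi'$ be another policy, with gain $g'$ and stationary distribution $\omega'$ in the same MDP. Integrating the definition of $A$ gives the performance difference formula \citep{kakade2002}, and differentiating it gives the policy gradient \citep{sutton1999}:
\begin{equation*}
g'-g=\int\sum_u\pi'(u\mid x)A(x,u)\,\omega'(dx),\qquad
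\nabla_\theta g=\int\sum_u\nabla_\theta\pi_\theta(u\mid x)A(x,u)\,\omega(dx).
\end{equation*}
Hence policy gradient, natural policy gradient, mirror descent, trust-region methods and their optimistic or momentum variants are first-order learners when they use exact advantages. So is the mean actor update of \citet{misra2025} with an exact critic. Since $P$ determines $\omega'$, a full report determines the gain of \emph{every} policy. A landscape learner may therefore use derivatives of all orders, or optimize globally against all past disturbances.

Potential-based reward shaping does not change the optimal policies of an MDP \citep{ng1999}. Our starting point is to apply a \emph{different} potential to each disturbance. This leaves the reports unchanged, but it changes what Player~1 can guarantee.

\begin{lemma}[Hidden shaping]\label{lem:shaping}
Let Assumption~\ref{ass:doeblin} hold for all the kernels below, with common $\rho$ and $\mu$.
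\begin{enumerate}
\item[(a)] If $\Phi$ is bounded and Borel, the MDPs $(r,P)$ and $(r+P\Phi-\Phi,P)$ give the same report for every policy.
\item[(b)] Let $(r_i,P_i)_{i\in I}$ be finitely many scalar MDPs in each of which one policy $\pi^\star$ has gain at least $v$. Let $h_i$ be the relative value function of $\pi^\star$ in MDP $i$. In the game with
\[
U^2=I,\qquad P(\cdot\mid x,u,i)=P_i(\cdot\mid x,u),\qquad R(\cdot,\cdot,i)=r_i+P_ih_i-h_i,
\]
the policy $\pi^\star$ approaches $[v,\infty)$, and the constant policy $i$ of Player~2 produces the reports of $(r_i,P_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $P\Phi=\tilde P\Phi+\rho\mu(\Phi)$. The series in \eqref{eq:objects} telescopes, so the new relative value function is $h-\Phi+\mu(\Phi)$. Substituting it leaves $g$ and $A$ unchanged, and $\omega$ depends only on the kernel.

For (b), the claim about reports follows from (a). For all $x$ and $i$, the sum $\sum_u\pi^\star(u\mid x)R(x,u,i)$ equals the gain of $\pi^\star$ in MDP $i$. Every stage reward thus has conditional mean at least $v$, whatever Player~2 does. The strong law for bounded martingale differences completes the proof.
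\end{proof}

In a game, Player~2 may choose a separate action at every state and time. This rectangularity is what makes dynamic programming possible. Part (b) says that reports cannot distinguish a rectangular problem from an arbitrary family of MDPs with a common good policy.

\section{Lower bounds}\label{sec:lower}

One objective is enough for all the lower bounds, so in this section $k=1$ and $T$ is a half-line.

\subsection{Adaptive disturbances}

Let $X$ be either $[d]$ or $[0,1)$, with the uniform distribution $\mu$. Divide $X$ into $d$ cells of equal measure, and let $\sigma:X\to\{-1,1\}$ be constant on each cell. In the game $\mathcal G_\sigma$, Player~1 chooses $u\in\{-1,1\}$ and Player~2 chooses $(b,e)\in\{-1,1\}\times\{0,1\}$. If $u=b$, the state is kept with probability $3/4$ and is otherwise redrawn from $\mu$. If $u\ne b$, it is redrawn. With $\chi:=\mathbf 1\{b=\sigma(x)\}$, the reward is
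\begin{equation}\label{eq:game}
R(x,u,b,e):=\begin{cases}\frac32(1-\chi)+e,&u=b,\\[2pt] 4e-6\chi,&u\ne b.\end{cases}
\end{equation}
The target is $T=[0,\infty)$. The action $u=\sigma(x)$ earns $e$ or $4e$, so the policy $\sigma$ keeps every single reward in $T$. Boltzmann policies with the $d$ cell indicators as features approximate it arbitrarily well.

These games are easy by the usual measures. We have $|R|\le6$, and Assumption~\ref{ass:doeblin} holds with $\rho=1/4$. Under any pair of policies, the stationary density at $x$ is proportional to the mean time until a redraw from $x$, which lies in $[1,4]$. All stationary densities therefore lie in $[1/4,4]$, and the distribution mismatch coefficient of gradient analyses is at most $16$.

\begin{theorem}[Exponential lower bound]\label{thm:adaptive}
For every $d$ and every landscape learner there are a game $\mathcal G_\sigma$ and an adaptive disturbance such that, with probability at least $1-e^{-d/36}$,
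\[
g_n\le-\tfrac12\quad\text{and hence}\quad D(\bar g_n,T)\ge\tfrac12\qquad\text{for all }1\le n\le e^{d/36}.
\]
In particular, on $X=[0,1)$ no landscape learner has a rate of convergence that is uniform over these games.
\end{theorem}

\begin{proof}
The plan is to answer each policy with a report that excludes very few of the possible $\sigma$, as in the method of approximate fingerprints of \citet{angluin1990}.

Firstly, we describe the reports that Player~2 can produce. For a Borel function $s:X\to\{-1,1\}$, let $M_s$ be the MDP with the kernel obtained from $b=s(x)$ and with the reward
\[
r_s(x,u):=1\ \text{ if }u=s(x),\qquad r_s(x,u):=-2\ \text{ otherwise}.
\]
It does not involve $\sigma$. Call $s$ \emph{admissible} if $f:=\mu\{s=\sigma\}\ge1/3$. In that case let $\nu_s$ play $b=s(x)$, and play $e=1$ with probability $(3f-1)/2$. By \eqref{eq:game}, the reward induced by $\nu_s$ is
\[
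1+\tfrac14(6f-6\chi)\ \text{ if }u=s(x),\qquad -2+(6f-6\chi)\ \text{ otherwise}.
\]
This equals $r_s+P\Phi_s-\Phi_s$ for $\Phi_s:=6\cdot\mathbf 1\{s=\sigma\}$. By Lemma~\ref{lem:shaping}(a), $\nu_s$ produces exactly the reports of $M_s$.

Secondly, we punish a given policy $\pi$. Let $s_\pi(x)$ be the less likely action under $\pi(\cdot\mid x)$, with ties resolved as $1$. In $M_{s_\pi}$, the expected reward of $\pi$ is at most $\frac12\cdot1-\frac12\cdot2=-\frac12$ at every state. Its gain is therefore at most $-1/2$. Player~2 answers $\pi_n$ with $\nu_{s_{\pi_n}}$ when this is admissible, and arbitrarily otherwise.

Lastly, we show that the answers remain admissible. Run the learner in a simulation in which each $\pi_n$ receives its report from $M_{s_{\pi_n}}$. The resulting functions $s_1,s_2,\dots$ depend only on the learner's random seed. Draw the $d$ signs of $\sigma$ independently and uniformly. Given the seed, $\mu\{s_n=\sigma\}$ is an average of $d$ independent $[0,1]$-valued variables of mean $1/2$. By Hoeffding's inequality, it is below $1/3$ with probability at most $e^{-d/18}$. A union bound shows that all $s_n$ with $n\le e^{d/36}$ are admissible, except with probability $e^{-d/36}$. By averaging, the same bound holds for some fixed $\sigma$. On this event, induction on $n$ shows that the play in $\mathcal G_\sigma$ coincides with the simulation.
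\end{proof}

Since every gain is at most $-1/2$, the conclusion also holds for cycles of unequal lengths. The exponent has the right order for this family, which contains only $2^d$ games.

A sampled gradient is computed from raw rewards, so its noise may carry information that is absent from the report. The next result shows that this does not rescue stochastic gradient ascent.

\begin{proposition}[Permanent failure]\label{prop:sgd}
Consider any $\mathcal G_\sigma$ with $X=[3]$, and let $\pi_\theta(1\mid x)=(1+e^{-\theta_x})^{-1}$. Let $\theta_1=0$ and $\theta_{n+1}=\Pi_\Theta(\theta_n+\alpha_n\Gamma_n)$, where $\Theta\ni0$ is closed and convex and the steps $\alpha_n\ge0$ are deterministic. Suppose that, conditionally on the past and on $\nu_n$, the mean of $\Gamma_n$ is within $1/24$ of the policy gradient in each coordinate, and the mean of $\norm{\Gamma_n}^2$ is at most $M$. Then some adaptive disturbance ensures $g_n\le-1/4$ for all $n$ with probability at least $1-c_0M\sum_n\alpha_n^2$, where $c_0$ is an absolute constant.
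\end{proposition}

\begin{proof}
Every $s\ne-\sigma$ is admissible. At $\theta=0$, the expected reward in $M_s$ is $-1/2$ at every state, so $h$ is constant, and $\omega$ is uniform. The advantages of the two actions differ by $3$, so the gradient is $\frac13\cdot\frac14\cdot3s=s/4$. By continuity there is $r_0>0$ such that, for $\norm\theta\le r_0$ and all $s$, the gain is at most $-1/4$ and the gradient is within $1/24$ of $s/4$ in each coordinate.

Player~2 takes $s=-\operatorname{sign}\theta_n$, with $\operatorname{sign}0:=1$. If this equals $-\sigma$, it flips the coordinate in which $|\theta_n|$ is smallest. Then $s$ is admissible and $\ip{s,\theta_n}\le-\norm{\theta_n}_1/3$. While $\norm{\theta_n}\le r_0$, the conditional mean of $\ip{\theta_n,\Gamma_n}$ under $\nu_s$ is at most $\ip{s,\theta_n}/4+\norm{\theta_n}_1/12\le0$. Let $\tau$ be the first $n$ with $\norm{\theta_n}>r_0$. The projection does not increase the norm, so $\E\norm{\theta_{\min\{n,\tau\}}}^2\le M\sum_i\alpha_i^2$. Markov's inequality gives the claim with $c_0=r_0^{-2}$.
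\end{proof}

Thus an accurate critic and diminishing steps do not make the actor error $\Delta_n$ of \citet{misra2025} vanish. This is consistent with their theorem, which keeps $\Delta_n$ in the bound. We make no claim about their algorithm while its critic is far from convergence.

\subsection{Independent disturbances}

An exogenous disturbance such as the weather does not react to the policy. First-order learners can be slow even then. We say that a first-order report has \emph{precision} $\delta$ if $g$ and all entries of $A$ have additive error at most $\delta$, and all entries of $\omega$ have relative error at most $\delta$.

\begin{theorem}[I.i.d.\ disturbances]\label{thm:iid}
Fix an integer $c\ge2$, and let $m$ be even and sufficiently large. For every first-order learner there is a game with $m^{10c+12}$ states, $|U^1|=3$, $|R|\le5$, $\rho=1/m$ and uniform $\mu$, in which $T=[1/(3m),\infty)$ is approachable and the following holds. For some i.i.d.\ disturbance and some rule for rounding the reports to precision $m^{-c}$,
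\[
\E D(\bar g_n,T)\ge\frac1{6m}\qquad\text{for all }1\le n\le e^{m/100}.
\]
\end{theorem}

We use the following published fact. Let $F_1,F_2,F_3$ be independent uniform $w\times w$ permutation matrices. Let $\gamma$ be the operator norm of $G\mapsto\frac13\sum_uF_uGF_u^\top$, for the Frobenius norm $\norm\cdot_F$, on the orthogonal complement of $\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}$. Then
\begin{equation}\label{eq:expander}
\gamma\to 2\sqrt2/3<0.95\quad\text{in probability as }w\to\infty .
\end{equation}
Indeed, the operators $F_u\otimes F_u$ are strongly asymptotically free on this complement \citep{bordenave2019}, and a sum of three free Haar unitaries has norm $2\sqrt2$ \citep{akemann1976}.

\begin{proof}
We plant a rewarding action sequence in a random layered MDP. We then show that a rounded report is almost independent of whether a typical sequence has been planted.

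Firstly, we construct the games. Let $w:=m^{10c+11}$, $X:=[m]\times[w]$ and $S:=mw$, and call $\{l\}\times[w]$ layer $l$. Fix $z\in\{-1,1\}^w$ with $\sum_iz_i=0$. A family $f=(f_{l,u})_{l<m,\,u\in[3]}$ of permutations of $[w]$ defines an MDP $M_f$ as follows. With probability $\rho$ the state is redrawn from $\mu$. Otherwise, $(l,i)$ moves under action $u$ to its \emph{$u$-successor} $(l+1,f_{l,u}(i))$ if $l<m$, and $(m,i)$ moves to $(1,1)$. The reward is $z_i$ at $(m,i)$ and zero elsewhere. For every policy, each layer has stationary mass $1/m$, and $|h|\le(1-(1-\rho)^m)^{-1}<2$.

For $\sigma\in[3]^{m-1}$, let $Z_\sigma(f)\in\{-1,1\}$ be the reward reached from $(1,1)$ by following the actions $\sigma$ without a redraw. Under the policy that plays $\sigma_l$ throughout layer $l$, the stationary distribution on layer $m$ is a uniform measure plus an atom of mass $(1-\rho)^m/m$ at the end of this path. Its gain is therefore $(1-\rho)^mZ_\sigma(f)/m$, which is at least $1/(3m)$ when $Z_\sigma(f)=1$. Lemma~\ref{lem:shaping}(b), applied to $\{M_f:Z_\sigma(f)=1\}$, gives a game with the stated parameters. Player~2 draws $f$ uniformly from this set in each cycle. We call this the \emph{planted} law. It has density $1+Z_\sigma$ with respect to the \emph{null} law, under which all $f_{l,u}$ are independent and uniform.

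Under the null law, every fixed policy has expected gain zero. Indeed, $\omega$ on layer $m-1$ does not depend on the permutations $f_{m-1,u}$, and $z$ has mean zero.

Secondly, we define the rounding. Fix $\pi$ and let $\eta:=m^{-c-1}/2$. On layer $1$, where $\omega$ does not depend on $f$, set $\hat\omega:=\omega$. Going forward, let $\mathrm{out}(x,u)$ be
\[
(1-\rho)\,\hat\omega(x)\,\pi(u\mid x)+\frac{\rho}{3S},
\]
rounded up to an integer power of $1+\eta$. If $y$ is the $u$-successor of $x$, set $\mathrm{in}(y,u):=\mathrm{out}(x,u)$, and let $\hat\omega(y):=\sum_u\mathrm{in}(y,u)$. Without rounding, this is the equation for $\omega$. Hence $\omega\le\hat\omega\le(1+\eta)^m\omega\le(1+m^{-c})\omega$.

Going backward, set $\hat V(m,i):=z_i$ and $\mathrm{next}(x,u):=\hat V(y)$, where $y$ is the $u$-successor of $x$. Let $\hat V(x)$ be $(1-\rho)\sum_u\pi(u\mid x)\,\mathrm{next}(x,u)$, rounded towards zero to a multiple of $\eta$. Without rounding, this recursion computes $h$ up to one constant per layer, and these constants cancel in $A=r+\tilde Ph-h$. The learner receives $\hat\omega$ together with
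\[
\hat g:=\sum_i\hat\omega(m,i)z_i,\qquad \hat A(x,u):=(1-\rho)\,\mathrm{next}(x,u)-\hat V(x),
\]
where $\hat A:=0$ on layer $m$. Then $|\hat A-A|\le2m\eta=m^{-c}$, $|\hat g-g|\le m^{-c-1}$ and $|\hat g|\le2/m$.

The \emph{label} of a state is the list of its at most ten numbers $\mathrm{in}$, $\mathrm{out}$, $\mathrm{next}$ and $\hat V$. The values of $\mathrm{in}$ and $\mathrm{out}$ lie in $[\rho/(3S),2]$ and the others lie in $[-1,1]$. The number of possible labels is therefore $K=O(\eta^{-10}\log^6m)=o(w)$. The \emph{table} of $f_{l,u}$ counts, for each pair of labels, the states of layer $l$ with the first label whose $u$-successor has the second. The \emph{view} consists of the labels of all states and all the tables. It determines the rounded report.

Thirdly, we bound the information in one view. Under the planted law, the view has density $1+b_\sigma$ with respect to the null law, where $b_\sigma:=\E_{\rm null}[Z_\sigma\mid\text{view}]$. The labels are the unique solution of two sets of equations. The equations within a state do not involve $f$. The equations between a state and its $u$-successor hold exactly when the corresponding table is supported on compatible pairs of labels. Consequently, under the null law and given the view, the $f_{l,u}$ are independent, and each is uniform among the permutations with its table.

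Define the matrix $F_{l,u}$ by $(F_{l,u}a)_i:=a_{f_{l,u}(i)}$. Let $E_l$ be the orthogonal projection that averages over the label classes of layer $l$. The conditional law of $f_{l,u}$ is invariant under label-preserving permutations of either layer. Its mean matrix is thus constant on each pair of classes, with block sums given by the table, and so it equals $E_lF_{l,u}E_{l+1}$. It follows that $b_\sigma$ is the first coordinate of $a^1$, where
\[
a^m:=E_mz,\qquad a^l:=E_lF_{l,\sigma_l}a^{l+1}.
\]
Let $G_l$ be the average of $a^l(a^l)^\top$ over all $\sigma$. Then
\[
G_l=E_l\Big(\tfrac13\sum_uF_{l,u}G_{l+1}F_{l,u}^\top\Big)E_l .
\]
Each $G_l$ is positive semidefinite, has rank at most $K$, and satisfies $G_l\mathbf 1=0$. Its component in $\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}$ therefore has norm
\[
\frac{\operatorname{tr}G_l}{\sqrt{w-1}}\le\sqrt{\frac K{w-1}}\,\norm{G_l}_F\le0.01\norm{G_l}_F
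\]
for large $m$. Let $\gamma_l$ be the norm in \eqref{eq:expander} for layer $l$. For every $f$ we obtain $\norm{G_l}_F\le(\gamma_l+0.01)\norm{G_{l+1}}_F$, and also $\norm{G_m}_F\le w$. Under the null law the $\gamma_l$ are independent and at most $1$, and their mean is at most $0.95$ for large $m$. The average of $b_\sigma^2$ over $\sigma$ is an entry of $G_1$. Hence, for every $\pi$,
\begin{equation}\label{eq:info}
\E_{\rm null}\operatorname*{avg}_\sigma b_\sigma^2\le w\,(0.96)^{m-1}.
\end{equation}

Lastly, we compare the first $N:=\lfloor e^{m/100}\rfloor$ cycles under the two laws. Couple the runs with a common seed until their views first differ. The total variation distance between the two sequences of views is at most $\frac12\sum_{n\le N}\E_{\rm null}|b_\sigma(\text{view}_n)|$. The null run does not depend on $\sigma$. By \eqref{eq:info} and the Cauchy--Schwarz inequality, the average of this distance over $\sigma$ is at most $\frac N2(w\,0.96^{m-1})^{1/2}$, which tends to zero. Fix $\sigma$ for which the distance is at most $1/100$. Since $\hat g_n$ is a function of the view and $\E_{\rm null}g_n=0$,
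\[
\E_{\rm planted}\,g_n\le2m^{-c-1}+\frac4m\cdot\frac1{100}\le\frac1{6m}\qquad(n\le N).
\]
The theorem follows from $D(\bar g_n,T)\ge1/(3m)-\bar g_n$.
\end{proof}

With full reports and an i.i.d.\ disturbance, a learner on a finite state space could run exponential weights over a net of all policies. The obstruction is then computational. Similar clause constructions give hardness for the best policy in hindsight \citep{liu2022}, and Lemma~\ref{lem:shaping} transfers this hardness to the minimax value.

\begin{proposition}[Exact landscapes]\label{prop:np}
Consider the finite games with $|U^1|=2$, $\rho=1/2$ and $|R|\le16$ in which $T=[1/2,\infty)$ is approachable. Unless $\mathsf{NP}=\mathsf{RP}$, no landscape learner achieves $\E D(\bar g_n,T)\le1/32$ in all these games, against all i.i.d.\ disturbances, with $n$ and the running time polynomial in $|X|+|U^2|$.
\end{proposition}

\begin{proof}
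Take a formula whose clauses each contain three distinct variables. The states are the variables, a start state and a sink, and $\mu$ is the point mass at the start state. The actions are truth values. Each clause defines an MDP whose moves, in the absence of a redraw, are as follows. The start state leads to the first variable of the clause. At its $j$th variable, the satisfying action earns $2^j$ and leads to the sink. The other action leads to the next variable if there is one. All remaining moves lead to the sink, and all remaining rewards are zero.

By \eqref{eq:objects}, the gain of $\pi$ is half the probability that an assignment drawn independently from $\pi$ satisfies the clause. If the formula is satisfiable, Lemma~\ref{lem:shaping}(b) gives a game of the stated kind. The reports for uniformly drawn clauses can be computed in polynomial time without knowing a satisfying assignment.

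Simulate the learner, choose one of its $n$ cycles uniformly, and draw an assignment from the policy of that cycle. Each clause is drawn independently of the current policy, so the expected fraction of satisfied clauses is $2\E\bar g_n\ge15/16$. The fraction thus exceeds $0.9$ with probability at least $3/8$. It is $\mathsf{NP}$-hard to distinguish satisfiable formulas of this form from those in which no assignment satisfies more than a fraction $0.9$ of the clauses \citep{hastad2001}. We have obtained a randomized polynomial-time test with one-sided error.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

We return to vector rewards, scaled so that $\norm R\le1$, and let the learner also see $h_n$. Besides its policy, it keeps a slowly changing \emph{reference} function $W$. Slow optimistic value estimates come from V-learning \citep{bai2020,tian2021}, and slow critics also appear in \citet{wei2021} and \citet{donmez2026}. Setting (b) below adapts that idea. Setting (a) shows that one can do without Bellman backups of $W$ and use only the evaluation of the current policy.

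Given a direction $\lambda$ and a level $v$, each cycle produces a score $y(x,u)$ and a weight $q(x)\in[0,1]$ in one of two ways.
\begin{enumerate}
\item[(a)] \emph{Finite $X$, feedback $(g,A,h)$.} Put $C:=|X|$ and let $\mu_0$ be uniform. Let $x^\circ$ maximize $W-\ip{\lambda,h}$, and set
\[
q:=\mathbf 1_{\{x^\circ\}},\qquad y(x,u):=\ip{\lambda,A(x,u)+g+h(x)}-v+\max_X\big(W-\ip{\lambda,h}\big).
\]
\item[(b)] \emph{Borel $X$, feedback $(g,\omega,A,P,h)$.} Here we assume that all stationary distributions satisfy $\omega\le C\mu_0$, for a known constant $C$ and a known probability measure $\mu_0$. Recover $r=A+g+h-Ph$, and set
\[
q:=\frac1C\frac{d\omega}{d\mu_0},\qquad y(x,u):=\ip{\lambda,r(x,u)}-v+PW(x,u).
\]
\end{enumerate}
Write $\bar y(x):=\sum_u\pi(u\mid x)y(x,u)$, and define
\[
H:=3/\rho,\qquad B:=25|U^1|/\rho^2,\qquad \Lambda:=2CHB=150\,C|U^1|/\rho^3 .
\]

\medskip\noindent\textbf{Algorithm 1.} For each phase $j=1,2,\dots$:
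\begin{enumerate}
\item Let $\bar g$ be the current average and $p:=\Pi_T(\bar g)$. Set $\lambda:=(p-\bar g)/\norm{p-\bar g}$, or $\lambda:=0$ if $\bar g\in T$. Set $v:=\ip{\lambda,p}$.
\item Set $\varepsilon:=j^{-1/2}$, $\alpha:=\varepsilon/B$ and $\beta:=\varepsilon^2/(2B)$. Reset $\pi$ to the uniform policy and $W$ to the constant $H$.
\item For $L_j:=\lceil\Lambda j^{3/2}\rceil$ cycles, play $\pi$, compute $y$, $\bar y$ and $q$, and update at every state
\begin{align}
\pi(\cdot\mid x)&\leftarrow\Pi_{\rm simplex}\big(\pi(\cdot\mid x)+\alpha q(x)\,y(x,\cdot)\big),\label{eq:actor}\\
W(x)&\leftarrow\min\big\{H,\ W(x)+\beta q(x)\,(\bar y(x)-W(x)+\varepsilon)\big\}.\label{eq:reference}
\end{align}
\end{enumerate}

The projection in \eqref{eq:actor} is unaffected by adding a constant to $y(x,\cdot)$. In setting (a), the algorithm therefore takes a projected step along $\ip{\lambda,A(x^\circ,\cdot)}$ and adds $\beta(\ip{\lambda,g}-v+\varepsilon)$ to $W(x^\circ)$, up to the cap $H$. The only information that it uses beyond a first-order report is the name of $x^\circ$, which amounts to $\lceil\log_2|X|\rceil$ bits per cycle.

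\section{Convergence analysis}\label{sec:analysis}

We first bound the shortfall within one phase (Lemma~\ref{lem:phase}) and then apply Blackwell's argument across phases (Theorem~\ref{thm:upper}).

\begin{lemma}[One phase]\label{lem:phase}
Let Assumption~\ref{ass:doeblin} hold, let $\norm R\le1$, and let $T$ be approachable. Let $\lambda$ be a unit vector, $v\le\inf_{a\in T}\ip{\lambda,a}$ and $\varepsilon\in(0,1]$. In either setting, and against every adaptive disturbance, $L$ cycles of \eqref{eq:actor}--\eqref{eq:reference} started from $W\equiv H$ satisfy
\[
\sum_{n=1}^L\big(v-\ip{\lambda,g_n}\big)\le\varepsilon L+\Lambda/\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
Firstly, we find a comparator. The operator $f\mapsto\operatorname{val}[\ip{\lambda,R}+\tilde Pf]$ of \citet{shapley1953}, where $\operatorname{val}$ is the value of the matrix game at each state, is a $(1-\rho)$-contraction on bounded Borel functions. Its fixed point satisfies $|f|\le1/\rho$ and $\operatorname{val}[\ip{\lambda,R}+Pf]=v^\star+f$, where $v^\star:=\rho\mu(f)$. Both players have Borel selections of optimal mixed actions. By the martingale strong law, the selection of Player~2 holds the upper limit of the average scalarized reward to at most $v^\star$. Approachability therefore implies $v^\star\ge v$. Let $\pi^\star$ be the selection of Player~1, and let $h^\star:=f+1/\rho\in[0,2/\rho]$. In every induced MDP,
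\begin{equation}\label{eq:certificate}
\sum_u\pi^\star(u\mid x)\big[\ip{\lambda,r(x,u)}-v+Ph^\star(x,u)\big]\ge h^\star(x).
\end{equation}

Secondly, we show by induction over the cycles that
\begin{equation}\label{eq:invariant}
\varphi(x):=W(x)-h^\star(x)-\frac\varepsilon4\norm{\pi(\cdot\mid x)-\pi^\star(\cdot\mid x)}^2\ge0\qquad\text{for all }x .
\end{equation}
The squared norm is at most $2$, so \eqref{eq:invariant} holds wherever $W=H$. This covers the initial condition and every state at which the cap is active.

Suppose that \eqref{eq:invariant} holds before an update, so that $h^\star\le W\le H$. In both settings $y\ge\ip{\lambda,r}-v+PW$. In setting (a) this follows from $A+g+h=r+Ph$. Hence \eqref{eq:certificate} gives
\[
y^\star(x):=\sum_u\pi^\star(u\mid x)y(x,u)\ge h^\star(x).
\]
Moreover, $|y-\bar y|$ is at most $2/\rho$ in setting (a) and at most $2+H\le5/\rho$ in setting (b). Thus $\sum_u(y(x,u)-\bar y(x))^2\le B$. Replace $y$ by $y-\bar y$ in \eqref{eq:actor} and use that the projection is non-expansive. The squared distance to $\pi^\star(\cdot\mid x)$ then grows by at most $-2\alpha q(y^\star-\bar y)+\alpha^2qB$. Since $\beta=\varepsilon\alpha/2$ and $\alpha B=\varepsilon$, the new value of $\varphi$ at a state where the cap is inactive is at least
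\[
\varphi+\beta q(\bar y-W+\varepsilon)+\beta q(y^\star-\bar y)-\beta q\,\frac\varepsilon2
\ \ge\ \varphi+\beta q\Big(h^\star-W+\frac\varepsilon2\Big)\ \ge\ (1-\beta q)\varphi\ \ge\ 0 .
\]
This proves \eqref{eq:invariant}. In particular, $W$ is always nonnegative.

Lastly, we show that a shortfall lowers $W$. In setting (a), $\bar y(x^\circ)-W(x^\circ)=\ip{\lambda,g}-v$. In setting (b), stationarity gives $\omega(\bar y-W)=\ip{\lambda,g}-v$. In both cases, \eqref{eq:reference} changes $\mu_0(W)$ by at most $(\beta/C)(\ip{\lambda,g_n}-v+\varepsilon)$ in cycle $n$. The total change is at least $-H$. Summing over $n$ and using $CH/\beta=\Lambda/\varepsilon^2$ proves the lemma.
\end{proof}

\begin{theorem}[Approachability from value feedback]\label{thm:upper}
Let Assumption~\ref{ass:doeblin} hold, let $\norm R\le1$, and let $T\subset\mathbb R^k$ be closed, convex and approachable. In setting (a) or (b), and against every adaptive disturbance, Algorithm~1 satisfies
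\[
D(\bar g_n,T)\le120\left(\frac{150\,C|U^1|}{\rho^3\,n}\right)^{1/5}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
A closed approachable set meets the unit ball. Hence $D(\bar g_n,T)\le2$, and $\norm p\le3$ in every phase. Let $\tau_j:=L_1+\dots+L_j$ and $D_j:=\tau_jD(\bar g_{\tau_j},T)$, with $D_0=0$. Let $\xi_j$ be the sum of $g_n-p$ over phase $j$, so that $\norm{\xi_j}\le4L_j$.

If $\lambda\ne0$, then $v=\min_{a\in T}\ip{\lambda,a}$, and Lemma~\ref{lem:phase} gives $-\ip{\lambda,\xi_j}\le2j^{-1/2}L_j$. This inequality is trivial for $\lambda=0$. We have $\tau_j(\bar g_{\tau_j}-p)=-D_{j-1}\lambda+\xi_j$ and $L_j\le2\Lambda j^{3/2}$, so
\[
D_j^2\le D_{j-1}^2+8\Lambda jD_{j-1}+64\Lambda^2j^3 .
\]
Induction gives $D_j\le6\Lambda j(j+1)$. Indeed, the square of this bound increases by $144\Lambda^2j^3$ from $j-1$ to $j$, while the last two terms above total at most $112\Lambda^2j^3$.

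For $\tau_{j-1}<n\le\tau_j$ we obtain $nD(\bar g_n,T)\le D_{j-1}+4L_j\le14\Lambda j^2$. If $j\ge2$, then $n\ge\frac25\Lambda(j/2)^{5/2}$, so $j^2\le8.4\,(n/\Lambda)^{4/5}$ and the claim follows. If $j=1$, then $n\le2\Lambda$ and the claim follows from $D(\bar g_n,T)\le2$.
\end{proof}

After rescaling the rewards, this result separates the two kinds of feedback on the games of Section~\ref{sec:lower}. In $\mathcal G_\sigma$, any fixed accuracy is reached in $O(d)$ cycles in setting (a) when $X=[d]$. In setting (b), where $C=4$, the number of cycles does not depend on $d$. Every landscape learner needs $e^{\Omega(d)}$ cycles.

The comparison with Theorem~\ref{thm:iid} requires tolerance to rounding. Suppose that scalar $g$, $A$ and $h$ are known within $\delta\le1$, and add $4\delta$ to the score in setting (a). The inequalities $y\ge\ip{\lambda,r}-v+PW$ and $|y-\bar y|\le5/\rho$ still hold, and $\bar y(x^\circ)-W(x^\circ)\le\ip{\lambda,g}-v+6\delta$. The bound of Lemma~\ref{lem:phase} thus increases by only $6\delta L$. A single phase of polynomial length, with $\lambda=1$, then reaches distance $O(m^{-c})$ in the games of Theorem~\ref{thm:iid}.

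\section{Conclusions}

For a fixed disturbance, subtracting the relative value function from the action values loses nothing that is needed for optimization. When the disturbance changes, the same function is what links one cycle to another. In the cycle model we have shown that discarding it can raise the number of cycles from polynomial to exponential, however the remaining information is processed. An actor-critic method for approachability should therefore use its critic for more than estimating advantages. We do not claim that the exponent $1/5$ is optimal. It also remains open whether Theorem~\ref{thm:iid} holds for unrounded reports, and whether the feedback $(g,A,h)$ alone gives a rate that is independent of the size of the state space.

\end{document}
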